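# PRODUCTS OF INVEX SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

We ask whether two set-valued maps which are invex at every point, with a common kernel, have an invex product. The maps are defined on $\mathbb R^n$, $n\ge2$, and their values are nonempty closed upper sets in finite dimensional ordered spaces. For locally $\alpha$-Hölder kernels and locally $\beta$-Hölder maps, the product rule is valid precisely when $\alpha+\beta>1$, or $\alpha+\beta=1$ and $n=2$. In every other case, a problem with an invex objective and an invex constraint can have a local minimiser which is not global.

## 1. INTRODUCTION

Let $f$ and $g$ be differentiable functions on $\mathbb R^n$ which are invex in the sense of Hanson [8], with a common kernel $\eta$:
$$f(x)-f(x_0)\ge f'(x_0)\eta(x,x_0),\qquad g(x)-g(x_0)\ge g'(x_0)\eta(x,x_0).$$
Then the couple $(f,g)$ is invex, and this is why the Kuhn–Tucker conditions become sufficient. Families admitting a common kernel were characterised by Martínez-Legaz [10] and, for Lipschitz functions and Clarke's derivative, by Rinne, Nikulin and Mäkelä [11].

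Luc and Malivert [9] defined invexity for set-valued maps through the contingent derivative. Their sufficient conditions and Wolfe duals require the product $(F,G)$ of objective and constraint to be invex. This is no longer automatic, since the derivatives of $F$ and $G$ may be attained along different sequences. They prove that the product is invex if one factor is invex in the stronger sense of the Dini lower derivative [9, Proposition 3.2]. Two discontinuous functions, invex at one given point, show that this hypothesis cannot simply be dropped. The pointwise calculus of products likewise needs additional hypotheses (see [4]).

For Wolfe duality, however, invexity is assumed at *every* point. Does invexity of the factors at every point imply that of the product? We answer this for locally $\alpha$-Hölder kernels and locally $\beta$-Hölder maps on $\mathbb R^n$, $n\ge2$, with nonempty closed upper sets in finite dimensional spaces as values. The implication holds if and only if
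$$\alpha+\beta>1,\qquad\text{or}\qquad \alpha+\beta=1\ \text{ and }\ n=2 .$$

Off the line $\alpha+\beta=1$ we adapt known ideas. Above it we use Nagumo's theorem and a balance of exponents which is familiar from comparison arguments for viscosity solutions. Below it we use flows delayed on a Cantor set. These are due to Beck [3], and Crandall and Lions [6] applied them to transport equations. The main contribution is the critical line, where the answer depends on the dimension. The nearest results we know concern other equations: Alberti, Bianchini and Caravenna [1] study rates of change along the nonunique characteristics of a balance law, and Tran and Yu [12] construct a function solving a nonlinear Hamilton–Jacobi equation for many right-hand sides.

Section 2 relates invexity to the trajectories of the kernel and treats $\alpha+\beta>1$. Section 3 settles the critical case in the plane. Section 4 gives two constructions in $\mathbb R^3$. The counterexamples and the complete statement, Theorem 5.3, are in Section 5.

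## 2. TRAJECTORIES OF THE KERNEL

Let $X=\mathbb R^n$, and let $E$, $E_1$ be Euclidean spaces ordered by convex cones $C$, $K$. Let $F$ and $G$ be set-valued maps from $X$ to $E$ and $E_1$ with closed graphs, and put $(F,G)(x)=F(x)\times G(x)$. As in [9, Proposition 3.3 and Remark 5.2] we add the cones to the maps, so that $F=F+C$ and $G=G+K$ throughout. The graph of $DF(x_0,y_0)$ is the contingent cone to graph $F$ at $(x_0,y_0)$. The definition of [9] then takes the following form.

DEFINITION 2.1: $F$ is *invex* at $(x_0,y_0)\in\operatorname{graph}F$ with kernel $\eta:X\times X\to X$ if
$$y-y_0\in DF(x_0,y_0)(\eta(x,x_0))\quad\text{for all }(x,y)\in\operatorname{graph}F .$$
It is *everywhere invex* if this holds at each point of its graph.

Let $\alpha,\beta\in(0,1]$. A kernel is called *$\alpha$-Hölder* if each $\eta(x,\cdot)$ is locally $\alpha$-Hölder. A map $F$ is called *$\beta$-Hölder* if its values are nonempty and it is locally $\beta$-Hölder for the Hausdorff distance.

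In this section and the next we fix $(x,y,z)$ and $(x_0,y_0,z_0)$ in graph $(F,G)$, and write
$$v=\eta(x,\cdot),\qquad y(t)=y+e^{-t}(y_0-y),\qquad z(t)=z+e^{-t}(z_0-z).$$
The relation to be proved is
$$(y-y_0,\,z-z_0)\in D(F,G)(x_0,y_0,z_0)(v(x_0)).\tag{2.1}$$
A *trajectory* of a continuous vector field, possibly time dependent, is a $C^1$ solution of the associated differential equation.

**PROPOSITION 2.2.** *Let $v$ be continuous and $O\subset X$ open. Suppose that $y-w\in DF(u,w)(v(u))$ for all $u\in O$, $w\in F(u)$. Then for each such $(u,w)$ there is a trajectory $\gamma$ of $v$ with $\gamma(0)=u$ and*
$$y+e^{-s}(w-y)\in F(\gamma(s)).$$
*It is defined for all $s\ge0$ or leaves every compact subset of $O$.*

PROOF: Nagumo's theorem [2, Chapter 1] says that if a continuous field lies in the contingent cone to a locally compact set at each point of that set, then each point is the start of a trajectory in the set. A maximal such trajectory is global or leaves every compact subset. Apply this to graph $F\cap(O\times E)$ and the field $(v(u),y-w)$. □

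When the values of $F$ and $G$ are nonempty, put
$$f(t,u)=e^t\operatorname{dist}(y(t),F(u)),\qquad g(t,u)=e^t\operatorname{dist}(z(t),G(u)).\tag{2.2}$$
Both functions vanish at $(0,x_0)$. For $\beta$-Hölder maps they are, on bounded sets, Lipschitz in $t$ and $\beta$-Hölder in $u$.

We say that a function of $(t,u)$ *descends* if from every point there starts a maximally continued trajectory along which it never exceeds its initial value. Taking for $w$ a point of $F(u)$ nearest to $y(t)$, we see from Proposition 2.2 that $f$ descends when $F$ is everywhere invex.

**LEMMA 2.3.** *Suppose that, in the region considered, a field is $\alpha$-Hölder in $u$ with constant $A$, where $\alpha<1$.*

(i) *For any two trajectories, $|\gamma-\tilde\gamma|^{1-\alpha}$ is $A$-Lipschitz.*

(ii) *If $f$ descends and is $\beta$-Hölder in $u$ with constant $L$, then along every trajectory*
$$f(t+h,\gamma(t+h))\le f(t,\gamma(t))+L(Ah)^{\beta/(1-\alpha)} .$$

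PROOF: Part (i) follows from $|\dot\gamma-\dot{\tilde\gamma}|\le A|\gamma-\tilde\gamma|^\alpha$. For (ii), compare $\gamma$ with a descending trajectory from $(t,\gamma(t))$. □

**THEOREM 2.4.** *Let $F$ and $G$ be everywhere invex with the same $\alpha$-Hölder kernel. If $F$ is $\beta$-Hölder and $\alpha+\beta>1$, then $(F,G)$ is everywhere invex with this kernel.*

PROOF: We may suppose $\alpha<1$. Take a trajectory $\gamma$ from $x_0$ with $z(t)\in G(\gamma(t))$. Summing Lemma 2.3 (ii) over finer and finer partitions of a short interval $[0,t]$ gives $f(t,\gamma(t))\le0$. So the curve $(\gamma(t),y(t),z(t))$ lies in graph $(F,G)$, and its derivative at $0$ gives (2.1). □

REMARK 2.5. This is not contained in [9, Proposition 3.2]. For $\beta<1$, the map $F(u)=|u_2|^\beta-u_1+\mathbb R_+$ is everywhere invex with a smooth kernel, by the proof of Lemma 5.1 with $v=(1,0)$. Its Dini lower derivative at the origin is empty in every direction.

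## 3. THE CRITICAL CASE IN THE PLANE

In this section $\alpha+\beta=1$. Lemma 2.3 (ii) now says only that a descending function grows at rate at most $LA$ along any trajectory. We shall use the theorem that a function on an open square which is nondecreasing in each variable is Fréchet differentiable almost everywhere [5].

**LEMMA 3.1.** *Let $\Omega=\{(s,\xi):0\le s\le S,\ |\xi|\le\varepsilon s\}\subset\mathbb R^2$. Let $b$ be continuous near $\Omega$ and $\alpha$-Hölder in $\xi$, with $|b|<\varepsilon$. Let $f,g$ be continuous on $\Omega$, $\beta$-Hölder in $\xi$ and zero at the origin. If both descend in $\Omega$ for the equation $d\xi/ds=b$, then $f\le0$ and $g\le0$ at some common point of the side $s=S$.*

PROOF: Let $A$ and $L$ be the Hölder constants. Suppose that $\max(f,g)\ge c>0$ on that side. For $P\in(0,c)^2$ put
$$T(P)=\max\{s:\ (s,\xi)\in\Omega,\ f(s,\xi)\le P_1,\ g(s,\xi)\le P_2\}<S .$$
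Let $(T(P),\xi_P)$ attain the maximum, and let $\gamma_P$ and $\tilde\gamma_P$ be descending trajectories for $f$ and for $g$ from this point.

The function $T$ is nondecreasing in each variable. Following $\gamma_P$ we get $T(P_1,P_2+LAh)\ge T(P)+h$ for small $h>0$, and $\tilde\gamma_P$ gives the same in the first variable. Hence both partial derivatives of $T$ are positive wherever they exist.

We have $\gamma_P(S)\ne\tilde\gamma_P(S)$, so a rational number separates these values. After a reflection if necessary, there are therefore a number $\xi^*$ and a set $\mathcal P$, whose closure has positive measure, such that
$$\gamma_P(S)<\xi^*<\tilde\gamma_P(S)\quad\text{for all }P\in\mathcal P .$$

Let $P,Q\in\mathcal P$ with $P\le Q$ componentwise. We claim that $\gamma_P(T(Q))\le\xi_Q\le\tilde\gamma_P(T(Q))$. If the first inequality failed, $\tilde\gamma_Q$ would meet $\gamma_P$ after time $T(Q)$. If the second failed, $\gamma_Q$ would meet $\tilde\gamma_P$ after that time. At the meeting point $f\le Q_1$ and $g\le Q_2$, contrary to the definition of $T(Q)$. By the claim and Lemma 2.3 (i), every trajectory $\gamma$ from $(T(Q),\xi_Q)$ satisfies
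$$|\gamma(s)-\gamma_P(s)|^\beta\le A(s-T(P))\quad\text{for }s\ge T(Q).\tag{3.1}$$

Choose a density point $P^*$ of the closure of $\mathcal P$ at which $T$ is differentiable, with gradient $(a_1,a_2)$. Fix an integer $m\geq 1$ and let $h\to0^+$. For fixed $i,j$ there is a point $P(i,j)\in\mathcal P$ with
$$P(i,j)=P^*+h(i/a_1,\,j/a_2)+o(h),\qquad T(P(i,j))=T(P^*)+(i+j)h+o(h).$$
Put $Q^i=P(i,-i)$ for $0\le i\le m$, and $s_1=T(P^*)+h$. Let $\xi_i=\gamma_{Q^i}(s_1)$ for $i<m$, and $\xi_m=\tilde\gamma_{Q^m}(s_1)$.

The point $P(i-1,-i-2)$ lies below both $Q^i$ and $Q^{i+1}$. So (3.1) gives $|\xi_i-\xi_{i+1}|\le2(5Ah)^{1/\beta}$, and hence $|\xi_0-\xi_m|^\beta\le5A(2m)^\beta h$. Consequently
$$f(s_1,\xi_m)\le P_1^*+5LA(2m)^\beta h+o(h),\qquad g(s_1,\xi_m)\le P_2^*-mh/a_2+o(h).$$
The value of $T$ at this pair of bounds is at least $s_1$. Thus $1\le5a_1LA(2m)^\beta-m$, which is false for large $m$. □

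**THEOREM 3.2.** *Let $X=\mathbb R^2$ and $\alpha+\beta=1$. If $F$ and $G$ are $\beta$-Hölder and everywhere invex with the same $\alpha$-Hölder kernel, then $(F,G)$ is everywhere invex with this kernel.*

PROOF: Let $f,g$ be given by (2.2).

*Case 1: $v(x_0)\ne0$.* Choose affine coordinates $u=(s,\xi)$ with $x_0=0$ and $v(0)=(1,0)$. Let $\Lambda$ be a Lipschitz constant of $f$ and $g$ in $t$ on $[0,3]\times[-2,2]^2$. Given $\varepsilon\in(0,1)$, take $S\le\varepsilon$ so small that $b=v_2/v_1$ satisfies $|b|<\varepsilon$, and $|1/v_1-1|<\varepsilon$, on $[-2S,2S]^2$.

There the orbits of $v$ are graphs of solutions of $d\xi/ds=b$. The time needed to pass from abscissa $s$ to $s'$ differs from $s'-s$ by at most $\varepsilon(s'-s)$. Hence $f(s,(s,\xi))-\Lambda\varepsilon s$ and $g(s,(s,\xi))-\Lambda\varepsilon s$ descend for $b$. By Lemma 3.1, graph $(F,G)$ contains a point at distance $O(\varepsilon S)$ from
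$$(x_0,y_0,z_0)+S\,(v(x_0),\,y-y_0,\,z-z_0).$$
Letting $\varepsilon\to0$ proves (2.1).

*Case 2: $x_0\in Z=\{v=0\}$.* Case 1 applies at all points of graph $(F,G)$ above $X\setminus Z$. By Proposition 2.2 for $(F,G)$, the functions $f$ and $g$ have a common descending trajectory from each point outside $Z$, as long as it stays in a compact subset of $X\setminus Z$.

Let $M>|v|$ on the unit disc about $x_0$, let $MS<1$, and put
$$\Omega=\{(t,u):0\le t\le S,\ |u-x_0|\le Mt\}.$$
Trajectories from $\Omega$ remain in $\Omega$ until time $S$. Let $A,L>0$ be Hölder constants there.

For $r\in\mathbb R^2_+$, call a trajectory on $[t,t+h]$ an *$r$-move* if the increment of $H=(f,g)$ between its ends is at most $hr$. Let $\mathcal R$ be the set of $r$ for which $r$-moves exist from every $(t,u)\in\Omega$ and for every $h\le S-t$. This set is closed by Ascoli's theorem and convex by concatenation. It contains $(0,LA)$ and $(LA,0)$. If $0\in\mathcal R$, the $0$-moves from $(0,x_0)$ give (2.1). We make two observations.

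(a) *If $r\in\mathcal R$, an $r$-move can be chosen with increment at most $(1-\theta)hr$, where $\theta h$ is the time it spends outside $Z$.* Divide the interval into $k$ equal steps. When a step starts at distance greater than $Mh/k$ from $Z$, use a common descending trajectory. Otherwise use an $r$-move. The increment is at most $r$ times the time spent within $2Mh/k$ of $Z$. Pass to a uniformly convergent subsequence and use Fatou's lemma.

(b) *If $\theta<1$, then $|\gamma(t+h)-\gamma(t)|^\beta\le A\theta h$.* Indeed, $\gamma$ passes through some $u_1\in Z$. The function $|\gamma-u_1|^\beta$ is $A$-Lipschitz, and its derivative is zero at almost every time when $\gamma\in Z$.

Now suppose that $0\notin\mathcal R$. The function $\chi(a)=\min\{r_2:(a,r_2)\in\mathcal R\}$ is convex and continuous on $\mathbb R_+$, positive at $0$ and zero at $LA$. So there is $a>0$ with $\chi(a)>0$ at which $\chi$ has a derivative $-p<0$. Put $r=(a,\chi(a))$ and $r^\pm=(a\pm\kappa,\chi(a\pm\kappa))$. As $\kappa\to0^+$,
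$$r^++r^-=2r+o(\kappa),\qquad \min(r^+,r^-)=r-\kappa(1,p)+o(\kappa).$$
Let $\theta_0=\kappa\min(1,p)/(4LA)$. From a point $(t,u)\in\Omega$ with $t+2h\le S$, take $r^\pm$-moves $\gamma^\pm$ of duration $h$ as in (a), with fractions $\theta^\pm$.

If $\theta^+\ge\theta_0$, follow $\gamma^+$ and then an $r^-$-move of duration $h$. If $\theta^-\ge\theta_0$, do the same with the signs exchanged. If neither holds, then by (b) the values of $H$ at the ends of $\gamma^+$ and $\gamma^-$ differ by at most $2LA\theta_0h$ in each component. The increment along $\gamma^+$ is then at most $h\big(r-\frac\kappa2(1,p)+o(\kappa)\big)$, and we follow it by an $r$-move of duration $h$.

For small $\kappa$, the total increment is in each case at most $2h(r-c\kappa(1,1))$, with $c>0$ independent of $t,u,h$. Thus $(a,\chi(a)-c\kappa)\in\mathcal R$, a contradiction. □

## 4. TWO CONSTRUCTIONS IN THREE DIMENSIONS

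We keep $\alpha+\beta=1$ and write points of $\mathbb R^3$ as $(t,u)\in\mathbb R\times\mathbb R^2$. Hölder conditions in this section are global and joint in $(t,u)$. Put $\omega(d)=d+d^\beta$. For a closed set $\Gamma\subset\mathbb R^3$, let $\delta(t,u)$ be the distance from $u$ to the section of $\Gamma$ at time $t$.

The first construction turns every 1-Lipschitz function of time into a trajectory of one fixed field.

**PROPOSITION 4.1.** *There are a closed set $\Gamma$, a bounded $\alpha$-Hölder field $b:\mathbb R^3\to\mathbb R^2$ and a function $U:\Gamma\to\mathbb R$ such that:*

(i) *$|U(q)-U(q')|\le L_0\,\omega(|q-q'|)$ for some $L_0$;*

(ii) *through each point of $\Gamma$ pass two trajectories of $b$, defined on $\mathbb R$ and with graphs in $\Gamma$, along which $U$ has slopes $+1$ and $-1$ respectively from that point onwards;*

(iii) *$\delta$ is bounded, $\Gamma$ contains the $t$-axis, and $U=0$ on this axis.*

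PROOF: Let $N\ge8$ be a multiple of $4$ with $N^{-\alpha/\beta}\le1/30$. For $k\ge0$ put $\tau_k=N^{-k}$ and $\ell_k=\tau_k^{1/\beta}$, so that $\ell_k=\ell_k^\alpha\tau_k$. Let $\xi$ be smooth and nondecreasing on $[0,1]$, equal to $0$ on $[0,\frac38]$ and to $1$ on $[\frac58,1]$. Let $\vartheta$ vanish outside $(\frac14,\frac34)$ and be smooth on $[\frac14,\frac34]$, with
$$\min\{1,\ 32(\tfrac14-|s-\tfrac12|)\}\le\vartheta(s)\le1 .$$
In particular $\vartheta=1$ on $[\frac38,\frac58]$.

Let $a:\mathbb R\to\mathbb R$ be 1-Lipschitz, and put $q_{k,i}=\lfloor a(i\tau_k)/\tau_k\rfloor$. For $t=(i+s)\tau_k$ with $i\in\mathbb Z$ and $0\le s<1$, define
$$\sigma_k(t)=q_{k,i}-q_{k,i-1},\qquad p_k(t)=q_{k,i-1}+\sigma_k(t)\xi(s),\qquad w_k(t)=\ell_k\vartheta(s)^{1/\beta}.$$
Then $\sigma_k\in\{-1,0,1\}$ and
$$|\tau_kp_k-a|\le3\tau_k.\tag{4.1}$$
Consider the curve
$$\gamma_a=\Big(\sum_k\ell_kp_k,\ \sum_k\sigma_kw_k\Big).$$
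Its values up to time $t$ depend only on those of $a$ up to time $t$. The $k$th term of its derivative is
$$\ell_k^\alpha\sigma_k\,\big(\xi'(s),\ \beta^{-1}\vartheta(s)^{\alpha/\beta}\vartheta'(s)\big).$$
This term is $O(w_k^\alpha)$, and is $\alpha$-Hölder in $t$ with constant $O((\ell_k/\tau_k)^\alpha)$. Hence the derivatives $\dot\gamma_a$ are uniformly bounded and uniformly $\alpha$-Hölder.

The nonzero numbers $w_k(t)$ decrease geometrically. To see this, let $j<k$ and $w_j(t)w_k(t)>0$. Then $t$ is at distance at least $\tau_k/4$ from $\tau_k\mathbb Z$, which contains the ends of the intervals where $w_j>0$. So $w_j^\beta\ge\min(\tau_j,8\tau_k)\ge8w_k^\beta$, and $w_j\ge8w_k$.

Compare two functions $a,\tilde a$ at the same time $t$. Write $\Delta$ for differences and put $d=|\Delta\gamma|$. We claim that
$$|\Delta\dot\gamma|=O(d^\alpha),\qquad|\Delta a|=O(\omega(d)).\tag{4.2}$$
If $j$ is the first index with $w_j\Delta\sigma_j\ne0$, the second coordinate gives $d\ge(1-\frac27)w_j$. Thus
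$$w_k\le2d\quad\text{whenever }\Delta\sigma_k\ne0.\tag{4.3}$$
Summing a geometric series gives the first estimate.

For the second, suppose $\Delta a\ne0$. By (4.1) there is a first index $j$ with $\Delta p_j\ne0$. We show that $\ell_j\le2d$. If $\Delta p_j$ is not an integer, then $\Delta\sigma_j\ne0$ and $w_j=\ell_j$, so (4.3) applies. If it is an integer, (4.1) gives $\tau_k|\Delta p_k|\le13\tau_j|\Delta p_j|$ for $k>j$. Then
$$\sum_{k>j}\ell_k|\Delta p_k|\le\tfrac{13}{29}\,\ell_j|\Delta p_j|,$$
and the first coordinate gives $d\ge\ell_j/2$.

If $d<\frac12$, it follows that $j\ge1$ and $|\Delta a|\le6\tau_{j-1}\le6N(2d)^\beta$. If $d\ge\frac12$, then $|\Delta a|=O(d)$, because the first coordinate of $\gamma_a$ is $a\sum\ell_k^\alpha+O(1)$. This proves (4.2).

Add to the curves $\gamma_a$ their translates by $\{0\}\times4\mathbb Z$. The second coordinate of $\gamma_a$ is at most $8/7$ in modulus, so curves with different translations stay at distance at least $1$, and (4.2) persists. Let $\Gamma$ be the closure of the union of all the graphs. On the graph of a translate $\gamma$ of $\gamma_a$ put $b(t,\gamma(t))=\dot\gamma(t)$ and $U(t,\gamma(t))=a(t)$.

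By (4.2) and the uniform regularity in time, these are well defined, $b$ is $\alpha$-Hölder and (i) holds. Extend both to $\Gamma$ by continuity. Extend $b$ to $\mathbb R^3$ by McShane's formula and truncation.

Any $a$ can be continued after a given time with slope $+1$ or $-1$, without changing $\gamma_a$ up to that time. This gives (ii) on the graphs, and Ascoli's theorem gives it on $\Gamma$. Constant functions $a$ give (iii). □

The second construction makes such a set attracting, at no cost in the exponents.

**PROPOSITION 4.2.** *Let $b$ be a bounded $\alpha$-Hölder field. Let $\Gamma$ be a closed union of graphs of its trajectories defined on $\mathbb R$, with $\delta$ bounded. Then there are a bounded $\alpha$-Hölder field $b^*$, equal to $b$ on $\Gamma$, and a $\beta$-Hölder function $\rho\ge0$, vanishing on $\Gamma$, with the following property. From each $(t,u)\notin\Gamma$ there starts a trajectory $\gamma$ of $b^*$ with*
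$$\rho(t+h,\gamma(t+h))\le\rho(t,u)-h\quad\text{for all small }h>0.\tag{4.4}$$

PROOF: We first build, on a covering of Whitney type, a function which decreases along all trajectories except for upward jumps. We then bridge each jump by a short pulse of the field.

Let $A$ be the Hölder constant of $b$. Call a $C^1$ curve *slow* if $|\dot\gamma-b(t,\gamma)|\le A\delta(t,\gamma)^\alpha$. The function $\delta$ is Lipschitz. Comparison with a trajectory in $\Gamma$ through a nearest point gives $|\dot\delta|\le2A\delta^\alpha$ almost everywhere along a slow curve. So $\delta^\beta$ is $2A$-Lipschitz along it.

*Step 1: tubes.* Let $\theta>0$. For $\ell\in2^{\mathbb Z}$ and $i\in\mathbb Z$, put $T=\theta\ell^\beta$ and select a maximal $\ell/20$-separated subset of $\{u:3\ell\le\delta(iT,u)\le9\ell\}$. Through each selected point at time $iT$, draw a trajectory of $b$. Enumerate these trajectories as $c_j$, with parameters $\ell_j,T_j,i_j$, and put
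$$\hat u_j=(u-c_j(t))/\ell_j,\qquad\mathcal T_j=\{(t,u):\ i_j\le t/T_j\le i_j+3,\ |\hat u_j|\le1\}.$$
By Lemma 2.3 (i) and the bound on $\delta^\beta$, the following hold for all small $\theta$.

(a) $\ell_j\le\delta\le11\ell_j$ on $\mathcal T_j$.

(b) Each point outside $\Gamma$ satisfies $i_j+1\le t/T_j\le i_j+2$ and $|\hat u_j|\le\frac1{10}$ for some $j$.

(c) Each tube meets at most $m$ tubes, itself included, where $m$ does not depend on $\theta$.

For (b), choose $\ell$ with $4\ell\le\delta<8\ell$ and follow a trajectory back to the appropriate time $iT$. For (c), note that by (a) the tubes meeting $\mathcal T_j$ have boundedly many scales and starting times. Those with given scale and starting time begin at separated points within $O(\ell_j)$ of $c_j$. The tubes are locally finite outside $\Gamma$.

*Step 2: a function with jumps.* Fix a 20-Lipschitz function $\Psi:\mathbb R^2\to[-\frac1{2m},1]$ with
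$$\Psi(\hat u)=1\ \text{ if }|\hat u|\le\tfrac1{10},\qquad\Psi(\hat u)=-\tfrac1{2m}\ \text{ if }\tfrac15\le|\hat u|\le\tfrac12,$$
which is nonpositive for $|\hat u|\ge\frac12$ and zero for $|\hat u|\ge\frac34$. Take any times $t_j$ with $\frac14\le t_j/T_j-i_j\le\frac34$. Put
$$\phi_j=\mu\ell_j^\beta\Big(1-\frac{t-t_j}{2T_j}\Big)\Psi(\hat u_j)\quad\text{for }t_j<t\le t_j+2T_j,$$
and $\phi_j=0$ otherwise. Let $R=\delta^\beta+\sum\phi_j$.

We have $|\sum\phi_j|\le m\mu\delta^\beta$. Locally, this sum is Lipschitz in $u$ with constant $220m\mu\delta^{-\alpha}$, while $\delta^\beta$ falls at rate $\beta\delta^{-\alpha}$ towards a nearest point. Fix $\mu\in(0,\frac12)$ so small that $R\ge\delta^\beta/2$ and no $R(t,\cdot)$ has a local minimum outside $\Gamma$.

The jumps of $R$ occur on the discs $\{t=t_j,\ |\hat u_j|\le\frac34\}$. Along a slow curve avoiding these discs and $\Gamma$, properties (a)–(c) give
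$$\dot R\le2A+240Am\mu-\frac{\mu}{2\theta}\Big(1-\frac m{2m}\Big).$$
Fix $\theta$ so small that $\dot R\le-1$. Then $|\dot R|$ is also bounded. None of these bounds depends on the choice of the $t_j$.

*Step 3: pulses.* Let $0<\varepsilon<1/(144m)$. Choose the $t_j$ successively so that the slabs $\mathcal T_j\cap\{|t-t_j|\le3\varepsilon T_j\}$ are disjoint. This is possible because each earlier tube meeting $\mathcal T_j$ excludes an interval of length at most $72\varepsilon T_j$.

In the $j$th slab use the coordinates $\hat u=\hat u_j$ and $s=2+(t-t_j)/(\varepsilon T_j)$, and put $\hat R=R/\ell_j^\beta$. The curves $\hat u=\text{const}$ are slow, and no other jump occurs in the slab. So there is $L$, independent of $j$ and $\varepsilon$, such that for $0\le s\le2$ and $|\hat u|\le1$,
$$\hat R\text{ is $L$-Lipschitz in }\hat u,\qquad-L\varepsilon\le\partial_s\hat R\le-\varepsilon\theta.\tag{4.5}$$
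Fix $\varepsilon$ so that also $5L\varepsilon\le\mu/(2m)$.

Let $p$ minimise $\hat R(2,\cdot)$ on $\{|\hat u|\le\frac14\}$. There are no local minima, so $|p|=\frac14$. Let $Q=\{|\hat u|\le\frac14+\varepsilon\}$, and let $\lambda(\hat u)$ be the Minkowski gauge of $Q-p$, evaluated at $\hat u-p$. Define
$$w(\lambda)=\operatorname{sgn}(\lambda-1)\,|\lambda-1|^\alpha(\lambda-\varepsilon)_+(1+\varepsilon-\lambda)_+,\qquad W(\hat u)=\frac{w(\lambda)}{\lambda}(\hat u-p),$$
with $W(p)=0$. The field $W$ is $\alpha$-Hölder and vanishes for $|\hat u|\ge\frac12$. It moves points away from $\partial Q$ along the rays from $p$, according to $\dot\lambda=w(\lambda)$.

Since $w'$ is bounded below, $-W$ has a unique forward flow $Y_\varsigma$. This flow is Lipschitz in $(\varsigma,\hat u)$ for bounded $\varsigma$. It brings $\hat u$ to $\partial Q$ in time $\tau(\hat u)=|\int_1^{\lambda(\hat u)}d\lambda/w|$ if $\varepsilon<\lambda(\hat u)<1+\varepsilon$, and we put $\tau=\infty$ otherwise. The function $(\varsigma-\tau)_+$ is $\beta$-Hölder for bounded $\varsigma$.

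Choose $\Sigma$ with $\Sigma-\tau\ge L+\mu$ on $\{2\varepsilon\le\lambda\le1\}$. Let $\varsigma(s)$ be smooth and nondecreasing, equal to $0$ for $s\le0$ and to $\Sigma$ for $s\ge1$. For $0\le s\le2$ put
$$R_1(s,\hat u)=\hat R\big(s,Y_{\varsigma(s)}\hat u\big)+\big(\varsigma(s)-\tau(\hat u)\big)_+ .$$
We claim that
$$R_1\ge\hat R+\mu\Psi\quad\text{for }1\le s\le2.\tag{4.6}$$
There are four cases.

- If $\lambda\ge1+\varepsilon$, then $R_1=\hat R$ and $\Psi\le0$.
- If $1\le\lambda\le1+\varepsilon$, then $|Y_\Sigma\hat u-\hat u|\le\varepsilon$ and $\Psi=-1/(2m)$.
- If $2\varepsilon\le\lambda\le1$, then $R_1\ge\hat R-L+(L+\mu)$.
- If $\lambda\le2\varepsilon$, then $|\hat u-p|\le2\varepsilon$ and $\Psi=-1/(2m)$. Since $Y_\Sigma\hat u\in Q$, the choice of $p$ and (4.5) give $R_1\ge\hat R(2,p)-L\varepsilon\ge\hat R-5L\varepsilon$.

Each case yields (4.6).

On the box $\mathcal B_j=\{0\le s\le2,\ |\hat u|\le\frac34\}$ define
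$$\rho/\ell_j^\beta=\begin{cases}R_1,&0\le s\le1,\\(2-s)R_1+(s-1)(\hat R+\mu\Psi),&1\le s\le2.\end{cases}$$
Outside the boxes put $\rho=R$. The definitions agree on the bottom and the side of each box, and on its top $\rho$ equals the right limit of $R$. Also $\rho\ge0$, and $\rho=0$ on $\Gamma$.

Let $\zeta(s,\hat u)\in[0,1]$ be a fixed Lipschitz function, equal to $1$ near the box and supported in the interior of the slab. In the $j$th slab put
$$b^*=b+\zeta\,(\dot c_j-b)+\frac{\ell_j^\alpha}{\varepsilon\theta}\,\varsigma'(s)\,W(\hat u),$$
and put $b^*=b$ outside the slabs.

*Step 4: verification.* Near $\mathcal B_j$ the equation of $b^*$ reads $d\hat u/ds=\varsigma'(s)W(\hat u)$. From a point of the box with $s<1$, follow the reparametrisation by $\varsigma$ of a trajectory of $W$ which does not rest on $\partial Q$. Along it, both $Y_\varsigma\hat u$ and $(\varsigma-\tau)_+$ are constant, so (4.5) gives (4.4). If $1\le s<2$, keep $\hat u$ constant and use (4.5) and (4.6). From any other point outside $\Gamma$, every trajectory of $b^*$ is slow and avoids the boxes for small positive times, so Step 2 gives (4.4).

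It remains to check the exponents. Write $\rho=\delta^\beta+\sum\rho_j$, where $\rho_j=\rho-R$ on $\mathcal B_j$ and $\rho_j=\phi_j$ elsewhere. Each $\rho_j$ is continuous and supported in $\mathcal T_j$. The objects $W,Y,\tau$ depend on $j$ only through a rotation. Hence $\rho_j/\ell_j^\beta$ is $\beta$-Hölder in $(s,\hat u)$, uniformly in $j$.

Since $b$ and the $\ell_j$ are bounded, the map $(t,u)\mapsto(s,\hat u)$ has Lipschitz constant $O(1/\ell_j)$. So the $\rho_j$ are uniformly $\beta$-Hölder in $(t,u)$. The corrections to $b$ are $O(\ell_j^\alpha)$ and uniformly $\alpha$-Hölder for the same reason, because $\dot c_j-b$ is uniformly $\alpha$-Hölder and is $O(\ell_j^\alpha)$ on $\mathcal T_j$. When two points are compared, at most $2m$ terms of either sum are nonzero. This completes the proof. □

## 5. LOCAL AND GLOBAL MINIMISERS

Suppose that $\operatorname{int}C\ne\emptyset$, and consider the problem
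$$\text{(CP)}\qquad\min F(x)\quad\text{subject to}\quad G(x)\cap-K\ne\emptyset .$$
Following [9], a triple $(x,y,z)\in\operatorname{graph}(F,G)$ is *feasible* if $z\in-K$. A feasible triple $(x_0,y_0,z_0)$ is a *weak minimiser* if no feasible triple has $y\in y_0-\operatorname{int}C$. It is a *local* weak minimiser if this holds among the triples with $x$ near $x_0$. In this section $f$ and $g$ denote real functions on $X$.

**LEMMA 5.1.** *Let $v$ be a locally $\alpha$-Hölder field on $X$, and let $f,g$ be continuous. Suppose that from each point there starts a trajectory with $f(\gamma(h))\le f(\gamma(0))-h$ for small $h>0$, and likewise one for $g$. Then $F=f+\mathbb R_+$ and $G=g+\mathbb R_+$ are everywhere invex with a common kernel, which is locally $\alpha$-Hölder in both variables.*

PROOF: Choose a smooth positive function $\lambda(x,x_0)$ exceeding both $f(x_0)-f(x)$ and $g(x_0)-g(x)$. Put $\eta(x,x_0)=\lambda(x,x_0)v(x_0)$. Then $DF(x_0,f(x_0))(\eta(x,x_0))$ contains $[-\lambda(x,x_0),\infty)$, which contains $F(x)-f(x_0)$. The remaining points of the graph are interior points, where there is nothing to prove. The same argument applies to $G$. □

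**THEOREM 5.2.** *Suppose that $\alpha+\beta<1$ and $n\ge2$, or that $\alpha+\beta=1$ and $n\ge3$. Then there are locally $\beta$-Hölder functions $f,g$ on $\mathbb R^n$ such that:*

(i) *$f+\mathbb R_+$ and $g+\mathbb R_+$ are everywhere invex with the same $\alpha$-Hölder kernel;*

(ii) *$f(0)=g(0)=0$, and $f+g\ge0$ near $0$;*

(iii) *$f$ and $g$ are both negative at some point.*

PROOF: Dummy variables may be added, so it suffices to treat the lowest dimension in each case.

*The case $\alpha+\beta<1$.* Let $P\subset[0,1]$ be the symmetric Cantor set whose $k$th stage consists of $2^k$ intervals of length $2^{-k/\beta}$. Let $\sigma$ be its Cantor function, extended by constants. It is $\beta$-Hölder, and $\sigma(\xi)\ge\xi^\beta/2$ on $[0,1]$. Put
$$w(\xi)=\operatorname{dist}(\xi,P)^\alpha,\qquad\Phi(\xi)=\int_0^\xi\frac{d\xi'}{w(\xi')} .$$
An interval of length $d$ inside a gap contributes $O(d^{1-\alpha})$ to this integral. So does a stage interval of length $d$, because $\beta<1-\alpha$. Thus $\Phi$ is locally $(1-\alpha)$-Hölder.

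For $c\ge0$, the inverse $\xi(t)$ of $\Phi+c\sigma$ satisfies $\dot\xi=w(\xi)$ whenever $\xi\notin P$. As $P$ is a null set on which $w$ vanishes, $\xi(t_2)-\xi(t_1)=\int_{t_1}^{t_2}w(\xi(t))\,dt$. So $\xi(\cdot)$ and its time shifts give trajectories of $v(t,\xi)=(1,w(\xi))$ through every point. Define
$$f=3t-6\Phi(\xi),\qquad g=2\Phi(\xi)+\sigma(\xi)-3t .$$
Then $f$ has slope $-3$ along the trajectories with $c=0$, and $g$ has slope $-1$ along those with $c=\frac12$. Lemma 5.1 gives (i). The sum $f+g=\sigma-4\Phi$ is nonnegative near $\xi=0$, which gives (ii). Any point with $t=\Phi(\xi)>1$ gives (iii).

*The case $\alpha+\beta=1$.* Take $\Gamma,U,b^*,\rho$ from Propositions 4.1 and 4.2, and let $v=(1,b^*)$ on $\mathbb R^3$. Put
$$U_\pm(x)=\min_{q\in\Gamma}\{\pm U(q)+2L_0\,\omega(|x-q|)\}.$$
Since $\omega$ is subadditive, these functions are locally $\beta$-Hölder, equal $\pm U$ on $\Gamma$, and satisfy $U_++U_-\ge0$.

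Let $x(h)$ be any trajectory of $v$. From a point $q$ attaining the minimum for $x(0)$, follow a trajectory $q(h)$ in $\Gamma$ along which $\pm U$ decreases. By Lemma 2.3 (i) and the boundedness of $v$, the function $\omega(|x(h)-q(h)|)$ is Lipschitz with a fixed constant. Hence there is $M$ with $U_\pm(x(h))\le U_\pm(x(0))+Mh$ along every trajectory.

With $\varphi(t)=\min(|t|,2-|t|)$, define
$$f=2U_++(2M+2)\rho+\varphi(t),\qquad g=2U_-+(2M+2)\rho+\varphi(t).$$
The hypothesis of Lemma 5.1 holds on $\Gamma$ by Proposition 4.1 (ii), and outside $\Gamma$ by (4.4). This gives (i). Moreover $f+g\ge2\varphi(t)$ everywhere, and $f=g=\varphi(t)$ on the $t$-axis. These facts give (ii) and (iii). □

We can now answer the question of the introduction, under the standing assumptions of Section 2.

**THEOREM 5.3.** *Let $n\ge2$ and $\alpha,\beta\in(0,1]$. Consider all pairs $F,G$ of $\beta$-Hölder maps on $\mathbb R^n$ which are everywhere invex with a common $\alpha$-Hölder kernel. The following are equivalent.*

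(i) *For every such pair, $(F,G)$ is everywhere invex with the same kernel.*

(ii) *For every such pair with $\operatorname{int}C\ne\emptyset$, each local weak minimiser of* (CP) *is a weak minimiser.*

(iii) *Either $\alpha+\beta>1$, or $\alpha+\beta=1$ and $n=2$.*

PROOF: Theorems 2.4 and 3.2 show that (iii) implies (i).

Assume (i), and let $(x_0,y_0,z_0)$ and $(x,y,z)$ be feasible, with $y\in y_0-\operatorname{int}C$. Proposition 2.2, applied to $(F,G)$, gives a curve $(\gamma(t),y(t),z(t))$ in the graph, starting at $(x_0,y_0,z_0)$. It consists of feasible triples, and $y(t)\in y_0-\operatorname{int}C$ for $t>0$. So $(x_0,y_0,z_0)$ is not a local weak minimiser. This proves (ii).

If (iii) fails, take the functions of Theorem 5.2, with $C=K=\mathbb R_+$. Near the origin, $g\le0$ implies $f\ge0$, while some feasible point has $f<0$. So (ii) fails. □

REMARK 5.4. In the range (iii), the hypothesis that the product is invex in [9, Theorems 6.2–6.4] can be checked on the objective and the constraint separately. Outside that range it cannot. In Theorem 5.2 the origin is a local minimiser of the Lagrangian $f+g$. It therefore gives the value $0$ in the Wolfe dual of [9, Theorem 6.2], although the primal problem has negative values, and weak duality is lost.

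REMARK 5.5. Theorem 2.4 needs only one factor to be $\beta$-Hölder, whereas Theorem 3.2 needs both. In the planar example above, $f$ is locally $(1-\alpha)$-Hölder and the exponent of $g$ can be arbitrarily close to $1-\alpha$.
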